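\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cc}[1]{\mathit{#1}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Logical Retraction in Constraint Handling Rules with Priorities is Complete for Locally Amortized Dynamic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logical retraction makes a program in Constraint Handling Rules (CHR) dynamic: when an input is retracted, all rule applications that depend on it are undone. We determine which amortized update times can be reached in this way.

Take any deterministic fully dynamic algorithm with worst-case update time $T$ on a RAM with $w$-bit words. We compile it into a static CHR program that terminates with the right answer under every order of rule applications. When its rules have priority in textual order, logical retraction maintains the answer with $O(w(T+w))$ amortized transitions per update, for up to $2^w$ updates. One initialization constraint fixes the capacity $N$ and is never retracted. All data constraints may be retracted.

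The result extends to \emph{locally amortized} algorithms, whose time bound holds on every stretch of updates that deletes only its own insertions. This condition is also necessary. For $w=\Theta(\log N)$, and up to polylogarithmic factors, prioritized ground programs without propagation rules, with polylogarithmic matching time and initialization cost $NT$, reach amortized cost $T$ on exactly the problems that have a locally amortized algorithm with these bounds.
\end{abstract}

\section{Introduction}

Fr\"uhwirth \cite{Fru17} introduced justifications into Constraint Handling Rules by a program transformation. Each constraint is annotated with the inputs from which it was derived. Retracting an input deletes its consequences and restores the constraints that were removed with its help. A static program thus accepts insertions and deletions without containing any code for deletion.

A dynamic algorithm, however, is judged by its update time. For static computation, Sneyers, Schrijvers and Demoen \cite{SSD09} showed that CHR is \emph{complexity-wise complete}: it simulates a random access machine (RAM) with constant overhead. We ask the dynamic question. If a problem has a fast dynamic algorithm, is there a static CHR program for it on which logical retraction is about as fast?

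\myparagraph{Minimum Example}
The running example of \cite{Fru17} is the rule
\begin{verbatim}
min(N) \ min(M) <=> N=<M | true.
\end{verbatim}
Insert $1,\dots,n$ and retract them in the same order. If the current minimum always removes all other candidates, each retraction restores all of them. The total cost is $\Theta(n^2)$.

It does not help to run a balanced search tree on the RAM simulator. Its program counter collects the justification of every input that it reads, so retracting the oldest input undoes everything. Nor can an independent server process hold the data structure. We will see that, after initialization, \emph{every} rule application depends on some retractable input. Any work that is done can be destroyed by an adversary who sees the store.

We show that these obstacles can be overcome in general. The execution of the given algorithm is cut into pages, and each page is made to depend on a single input. The program notices which pages have been lost and recomputes them under other justifications. It also checks that the pages fit together, so that its correctness does not depend on the schedule.

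\myparagraph{Contributions and Overview of the Paper}
Section 2 fixes the model. Programs are ground and have no propagation rules. At most $N$ inputs are present at a time, next to one permanent initialization constraint. Costs refer to at most $2^w$ updates, each of which is processed completely, with rule priorities, before the next one arrives.
\begin{itemize}
\item Section 3 shows that an amortized bound for logical retraction is always locally amortized, provided initialization costs no more than $N$ updates.
\item Section 4 turns a deterministic dynamic algorithm into a static program that is terminating and correct under every schedule.
\item Section 5 adds control rules. If the algorithm has locally amortized update time $T$, an update then takes $O(w(T+w))$ amortized transitions. The transformation of \cite{Fru17} is used unchanged.
\item Section 6 combines the two directions into a characterization for programs with polylogarithmic matching time, and gives examples.
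\end{itemize}
Related work and open questions are discussed last.

\section{Preliminaries}

Let $N$ be a \emph{capacity} and $w$ a \emph{word length} with $16N\le 2^w$. A \emph{problem} $F$ maps each set $X$ of at most $N$ words to a word $F(X)$. All numbers below, including the bounds $S,T\ge1$, have $O(w)$ bits.

\subsection{CHR with Justifications}

A \emph{program} is a finite list of rules $K\,\backslash\,R\Leftrightarrow C\mid B$. A rule applies to distinct constraint occurrences that match $K$ and $R$ and satisfy the guard $C$. It keeps $K$, removes $R$ and adds $B$. A \emph{computation} is any sequence of rule applications. A state is \emph{final} if no rule applies.

Throughout, $R$ is nonempty, constraints are ground and consist of $O(1)$ words, and guards and body arguments are evaluated by $O(1)$ word operations.

\begin{definition}[Logical Retraction \cite{Fru17}]\rm
Each constraint $G$ carries a set $J$, its \emph{justification}, and is written $G^J$. An application of a program rule is called a \emph{step}. Its justification $J$ is the union of those of its kept and removed heads. The step annotates the body constraints with $J$ and replaces each removed head $G^{I}$ by $\cc{rem}(G^{I})^J$. For each constraint symbol of the program there are two further rules:
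\[
\begin{array}{rl}
\text{kill}: & \cc{kill}(f)\ \backslash\ G^J\Leftrightarrow f\in J\mid \cc{true},\\
\text{revive}: & \cc{kill}(f)\ \backslash\ \cc{rem}(G^{I})^J\Leftrightarrow f\in J\mid G^{I}.
\end{array}
\]
A \emph{transition} is a step or an application of kill or revive. Constraints other than $\cc{rem}$ and $\cc{kill}$ are \emph{visible}. A revived constraint counts as the same occurrence as before its removal.
\end{definition}

\subsection{Runs and Their Cost}

A \emph{run} starts from one constraint $\cc{init}$, which is never retracted. It carries the numerical parameters and leaves a copy of them for the other rules to keep. We suppress this extra head and omit $\cc{init}$ from all justifications.

The run interleaves transitions with \emph{updates}. An insertion adds $\cc{in}(x)^{\{f\}}$ with $f$ fresh, and the retraction of that input adds $\cc{kill}(f)$. The inputs not yet retracted are \emph{live}. They must always form a set $X$ of at most $N$ distinct words. We identify a live input with its value and with its identifier $f$.

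A program has designated \emph{output} constraints, each of which displays a word. A state \emph{answers} $y$ if exactly one output constraint is visible and it displays $y$.

\begin{definition}[Robustness]\rm
A program is \emph{robust} for $F$ if, for every $X$ with $|X|\le N$, every computation from $\cc{init}\wedge\bigwedge_{x\in X}\cc{in}(x)$ is finite, and every final state so reached answers $F(X)$.
\end{definition}

Robustness is a property of the static program under the abstract semantics. It amounts to termination and confluence up to auxiliary constraints. For costs we use static rule priorities \cite{DSD07}.

\begin{definition}[Ordered Runs, Cost]\rm
A run is \emph{ordered} if updates occur only in final states and each transition uses the first applicable rule, with kill and revive placed before the program. The choice among the instances of that rule is arbitrary. An update together with the transitions following it is a \emph{round}.

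A program has \emph{cost} $(S,T)$ if every ordered run with $m\le2^w$ updates has at most $S+mT$ transitions.
\end{definition}

Counting transitions ignores the search for applicable rules. A program has \emph{matching time} $\mu\ge w$ if a deterministic RAM data structure, allocating its memory consecutively, supports two operations along every ordered run in worst-case time $\mu$. The first records that a visible constraint appears or disappears. The second, called when kill and revive do not apply, returns an instance of the first applicable rule or reports that there is none.

\subsection{Dynamic Algorithms}

A sequence of insertions $+x$ and deletions $-x$ is \emph{legal} if, starting from the empty set, it inserts only absent elements, deletes only present ones and respects the capacity. A segment of consecutive updates is \emph{self-contained} if it deletes no element that was present at its start.

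\begin{definition}[Local Amortization]\rm
An \emph{$(S,T)$-algorithm} for $F$ is a deterministic RAM algorithm with preprocessing time at most $S$ that, on every legal sequence of at most $3N$ updates,
\begin{itemize}
\item reports $F$ of the current set initially and after each update,
\item uses only addresses below $S$, and
\item spends time at most $kT$ on every self-contained segment of $k$ updates.
\end{itemize}
We call $T$ its \emph{locally amortized} update time.
\end{definition}

A worst-case bound is locally amortized. A locally amortized bound is amortized, because every prefix of the sequence is self-contained.

\section{Limits of Logical Retraction}

A step is \emph{standing} if its justification contains no retracted input, and \emph{undone} otherwise. The first lemma is the correctness theorem of \cite{Fru17} in the form that we need.

\begin{lemma}[Standing Steps]\label{standing}
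In any run, the standing steps form a computation from $\cc{init}\wedge\bigwedge_{x\in X}\cc{in}(x)$. If kill and revive do not apply, this computation ends in the visible constraints of the current state. The number of kill and revive transitions is linear in the number of steps and updates.
\end{lemma}
\begin{proof}
A head of a standing step is $\cc{init}$, a live input, or a product of an earlier standing step. A constraint removed by a standing step is never revived. This proves the first claim.

Suppose that kill and revive do not apply. Then no constraint depending on a retracted input is left. Every other occurrence has never been killed, and it is visible unless its last removal is a standing step. This proves the second claim.

Finally, each $\cc{rem}$ constraint is used by revive at most once, and each occurrence is killed at most once.\qed
\end{proof}

So if a program is robust for $F$, every final state of every run answers $F(X)$, whether the run is ordered or not.

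\begin{lemma}[Inertia]\label{inertia}
Let $\Sigma$ be a final state of a run, and call an input \emph{new} if it is inserted after $\Sigma$. Suppose that only new inputs are retracted after $\Sigma$. Then every later step has a new input in its justification. Every later final state without live new inputs equals $\Sigma$, apart from $\cc{kill}$ constraints.
\end{lemma}
\begin{proof}
No $\cc{rem}$ constraint of $\Sigma$ is ever revived. By induction, all constraints created after $\Sigma$ depend on a new input. Hence the visible constraints that depend on no new input were all visible in $\Sigma$, and no rule applies to them alone. Once all new inputs are retracted, all steps after $\Sigma$ are undone.\qed
\end{proof}

In particular, no step after initialization has an empty justification.

\begin{lemma}[Interpretation]\label{interp}
For a program with matching time $\mu$, a RAM can carry out an ordered run so that a round with $c$ transitions takes time $O((c+1)\mu)$. The same holds for initialization.
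\end{lemma}
\begin{proof}
We store a dependency graph instead of justification sets. Each constraint has a doubly linked list of the standing steps that use it. Each step points to its heads and products. Live inputs are kept in a search tree, and visible output constraints in a list.

The steps undone by a retraction are those reachable from the input. We find them, unlink them, delete their products and restore their surviving removed heads. This takes time $O(\mu)$ per undone step. Each undone step accounts for at least one revive transition of the round.\qed
\end{proof}

\begin{theorem}[Necessity of Local Amortization]\label{necessity}
Let a program have cost $(NT,T)$ and matching time $\mu$, and let the final states of its ordered runs answer $F(X)$. Then $F$ has an $(O(NT\mu),O(T\mu))$-algorithm.
\end{theorem}
\begin{proof}
The algorithm is the interpreter of Lemma~\ref{interp}. Its total time on $3N$ updates, and hence its memory, is $O(NT\mu)$.

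Consider a legal sequence $\pi\rho$ of at most $3N$ updates, where $\rho$ is self-contained, has $k\ge1$ updates and takes $c$ transitions. Extend $\rho$ to a segment $\rho'$ of at most $2k$ updates by retracting its surviving insertions. By Lemma~\ref{inertia}, $\rho'$ leads back to the state after $\pi$. So there is an ordered run that performs $\rho'$ exactly $q=\lceil N/k\rceil$ times, always with the same choices. It has at most $3N+2kq\le 11N\le 2^w$ updates. Therefore
\[
qc\ \le\ NT+(3N+2kq)T\ \le\ 6kqT .
\]
Thus $c\le6kT$, and the interpreter spends time $O(kT\mu)$ on $\rho$.\qed
\end{proof}

\section{Checking Executions in CHR}

We turn to the converse. Fix an $(S,T)$-algorithm for $F$. This section constructs the part of the program that is responsible for correctness.

\subsection{Executions as Multisets of Moves}

We first normalize the algorithm. Its \emph{control state} $s$ consists of $O(1)$ words. Between updates it is in a \emph{ready} state, which determines its answer $y(s)$. An update $u$ takes a ready state $s$ to a non-ready state $\beta(s,u)$ in one time unit. From a non-ready state $s$ it reads the value $v$ at an address $a(s)$, computes $(s',v')=\delta(s,v)$, writes $v'$ to that address and enters $s'$. This also takes one time unit. Time $0$ is the end of preprocessing, with state $s_0$ and memory contents $v_a$.

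We let the algorithm keep its current set in a balanced search tree and loop forever on an illegal update. These changes enlarge $S$ to $O(S+N)$ and $T$ to $O(T+\log N)$. Until Section 6, the letters $S$ and $T$ denote the enlarged values.

Finally, we pad each update to the next multiple of $T$ time units. We also let the control state record the number of updates begun and the last three of them.

The times $(p-1)T+1,\dots,pT$ form \emph{page} $p$. Every update begins on a new page. Within a legal sequence of at most $3N$ updates we have:
\begin{description}
\item[\rm(P)] An insertion takes exactly one page. A self-contained segment of $k$ updates takes at most $2k$ pages.
\end{description}

\begin{definition}[Facts, Moves]\rm
\emph{Facts} are terms $\cc{st}(\tau,s)$, $\cc{mem}(a,\tau,v)$, $\cc{item}(x)$ and $\cc{ans}(y)$. The multiset $M_0$ of \emph{initial} facts consists of $\cc{st}(0,s_0)$, $\cc{ans}(y(s_0))$ and $\cc{mem}(a,0,v_a)$ for all $a<S$.

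A \emph{move} $e$ has a time $\tau\in\{1,\dots,3NT\}$. It takes the facts $\cc{take}(e)$ and gives the facts $\cc{give}(e)$. There are two kinds.
\begin{itemize}
\item A \emph{start move} $(\tau,s,u)$, with $s$ ready, takes $\cc{st}(\tau-1,s)$ and $\cc{ans}(y(s))$ and gives $\cc{st}(\tau,\beta(s,u))$. It also takes $\cc{item}(x)$ if $u=+x$, and gives $\cc{item}(x)$ if $u=-x$.
\item An \emph{inner move} $(\tau,s,\tau',v)$, with $s$ non-ready and $\tau'<\tau$, takes $\cc{st}(\tau-1,s)$ and $\cc{mem}(a(s),\tau',v)$. For $(s',v')=\delta(s,v)$, it gives $\cc{st}(\tau,s')$ and $\cc{mem}(a(s),\tau,v')$. It also gives $\cc{ans}(y(s'))$ if $s'$ is ready.
\end{itemize}
\end{definition}

An execution of the algorithm has one move for each time, where $\tau'$ is the time of the previous access to the cell, or $0$ if there is none. Executions can be recognized by counting alone. The argument is that of offline memory checking \cite{BEGKN94}.

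\begin{definition}[Ledger]\rm
A \emph{ledger} is a set $X$ together with a finite multiset $E$ of moves. Its \emph{balance} is the integer-valued function on facts
\[
b=M_0+\sum_{x\in X}\cc{item}(x)+\sum_{e\in E}\bigl(\cc{give}(e)-\cc{take}(e)\bigr).
\]
The facts $\cc{item}(x)$, and the facts $\cc{st}(\tau,s)$ with $s$ non-ready, are \emph{open}. The ledger is \emph{complete} if $b\ge0$ and $b(z)=0$ for all open facts $z$.
\end{definition}

\begin{lemma}[Complete Ledgers]\label{ledger}
In a complete ledger, $\cc{ans}(F(X))$ has balance $1$ and every other $\cc{ans}$ fact has balance $0$.
\end{lemma}
\begin{proof}
Let $n_\tau$ be the number of moves with time $\tau$, and let $n_0=1$. Summing the balances of the facts $\cc{st}(\tau,\cdot)$ gives $n_\tau\ge n_{\tau+1}$. So there is exactly one move for each time up to some $L$, and none later. Since $b\ge0$, each move starts in the state given by its predecessor, and the first one starts in $s_0$.

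Fix an address $a$. Let $\tau_1<\tau_2<\cdots$ be the times of the inner moves that access it, and let $\tau_0=0$. For each $i\ge0$, at most one fact $\cc{mem}(a,\tau_i,\cdot)$ is initial or given, and there are no others for $a$. None is taken twice, and each move takes one with a time smaller than its own. By induction on $i$, the move at $\tau_i$ takes the fact with time $\tau_{i-1}$. Hence every read returns the value last written.

So $E$ is an execution of the algorithm, and it begins at most $3N$ updates. Its last state has balance $1$ and is therefore ready. Consequently all its updates are legal and finished. The $\cc{item}$ facts have balance $0$, so the updates lead to the set $X$. Each $\cc{ans}$ fact except the last is taken by the next start move. The last one is $\cc{ans}(F(X))$.\qed
\end{proof}

\subsection{The Ledger Rules}

A positive unit of balance is represented by $\cc{have}(z)$ and a negative unit by $\cc{need}(z)$. A fallback computation works on separate copies $\cc{real}(z)$. The output constraints are $\cc{have}(\cc{ans}(y))$ and $\cc{real}(\cc{ans}(y))$.

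The program begins with the rules for $\cc{init}$. They use private auxiliary constraints and simulate the preprocessing deterministically, as in \cite{SSD09}. They then produce $\cc{have}(z)$ for all $z\in M_0$, $\cc{real}(z)$ for the $\cc{mem}$ facts $z\in M_0$, and one constraint $\cc{backup}(s_0)$. They also produce one constraint $\cc{bell}(\ell)$ for every \emph{label} $\ell=(h,i)$ with $0\le h\le w$ and $1\le i\le N$. We call $h$ the \emph{rank} of $\ell$. All this takes $O(S+Nw)$ steps.

The other rules follow in this order.
{\small
\begin{verbatim}
input  @ in(X) <=> have(item(X)), real(item(X)),
                   tree(0), idle, idle, idle.
post   @ post(E) <=> ismove(E) |
                   move(time(E),E), need(take(E)), have(give(E)).
unpost @ unpost(Time), move(Time,E) <=>
                   have(take(E)), need(give(E)).
cancel @ have(Z), need(Z) <=> true.

         ... the control rules of Section 5 ...

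alarm1 @ need(Z) \ backup(S0) <=>
                   failed, real(st(0,S0)), real(ans(y(S0))).
alarm2 @ have(Z) \ backup(S0) <=> open(Z) |
                   failed, real(st(0,S0)), real(ans(y(S0))).
drop   @ failed \ have(ans(Y)) <=> true.
exec   @ real(take(E)) <=> ismove(E), nodeletion(E) |
                   real(give(E)).
\end{verbatim}}
A constraint symbol applied to several facts stands for one constraint per fact. Thus post, unpost and exec each abbreviate one rule per shape of move. The last guard excludes the start moves of deletions.

The constraints $\cc{tree}$, $\cc{idle}$ and $\cc{bell}$, and those introduced in Section 5, are \emph{control constraints}. For now we need only three properties of the control rules. Each of them removes at least one control constraint. It removes nothing else. It adds only control constraints, $\cc{post}$ and $\cc{unpost}$.

To force termination, every control constraint has an extra argument, its \emph{age}, which we do not display. Initialization and the input rule assign age $0$. A control rule has the additional guard that its removed heads are younger than a bound $D=2^{O(w)}$. Its products are one unit older than its oldest removed head.

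\begin{theorem}[Correctness under Every Schedule]\label{robust}
For any control rules with these properties, the program is robust for $F$.
\end{theorem}
\begin{proof}
The initialization and input rules apply finitely often. Each control rule decreases the multiset of the values $D-\text{age}$ in the multiset order, so the control rules apply finitely often too. This bounds the applications of post and unpost, and then those of cancel and drop. At most one alarm occurs. Hence there is at most one constraint $\cc{real}(\cc{st}(\tau,s))$, and exec increases $\tau\le3NT$. So all computations are finite.

Let $E$ be the multiset of moves in $\cc{move}$ constraints. Once initialization and the input rule are finished, and as long as no alarm has occurred, inspection of the rules gives
\begin{equation}\label{bal}
\#\cc{have}(z)-\#\cc{need}(z)=b(z)\qquad\text{for every fact }z .
\end{equation}

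Consider a final state that contains $\cc{backup}$. No alarm has occurred and none is applicable. So there is no $\cc{need}$ constraint, and by (\ref{bal}) the ledger is complete. By Lemma~\ref{ledger}, the only output constraint is $\cc{have}(\cc{ans}(F(X)))$.

Consider a final state without $\cc{backup}$. Then drop has removed every $\cc{have}(\cc{ans}(y))$. The rule exec has executed the algorithm on insertions of distinct elements of $X$, which by (P) ends by time $NT$. It can stop only in a ready state with no $\cc{real}(\cc{item}(x))$ left. So the only output constraint is $\cc{real}(\cc{ans}(F(X)))$.\qed
\end{proof}

\section{Efficient Retraction Using Priorities}

In an ordered run the control rules will complete the ledger in every round, so that the fallback is never used. We ignore the age guards until the end of this section.

Each live input is a \emph{host} with three \emph{slots}, created as its three $\cc{idle}$ constraints. A slot is \emph{free} or \emph{holds} one page, whose moves it has posted. Between rounds it is represented by $\cc{sleep}(\ell,p)$, where $\ell$ is a label and $p$ is its page, or $0$ if it is free. It sleeps as long as $\cc{bell}(\ell)$ is removed. A retraction wakes slots by reviving their bell. A label is \emph{ringing} if its bell and at least one of its sleepers are visible.

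\subsection{The Control Rules}

{\small
\begin{verbatim}
merge  @ tree(H), tree(H) <=> tree(H+1).

probe  @ wait(k,Lo,Hi,_,_), pattern_k(V) \ ask <=>
                                     Lo=<V, V=<Hi | true.
no     @ wait(_,_,_,Q0,Q1), ask <=> run(Q0).
yes    @ wait(_,_,_,Q0,Q1) <=> run(Q1).
sweep1 @ ask <=> true.

gather @ closed(_,_), tree(H) \ seal(L,H) <=> seal(L,H+1).
skip   @ closed(_,_) \ seal(L,H) <=> H<w | seal(L,H+1).
hide   @ closed(_,_) \ seal(L,w), bell(L) <=> true.
sweep2 @ seal(_,_) <=> true.

instr  @ run(Q) <=> ...    % one rule per instruction

wake1  @ bell(L) \ sleep(L,0) <=> run(work(L)).
wake2  @ bell(L) \ sleep(L,P) <=> P>0 | run(release(P)).
wake3  @ idle <=> run(work(none)).
wake4  @ done(P) <=> run(retire(P)).
finish @ closed(L,P) <=> sleep(L,P).
\end{verbatim}}
There is one probe rule for each of five patterns. They are $\cc{have}(V)$, $\cc{need}(V)$, $\cc{bell}(V)$, $\cc{closed}(V,\_)$, and the pair $\cc{bell}(V)\wedge\cc{sleep}(V,\_)$. Facts and labels are encoded as $O(w)$-bit numbers in lexicographic order.

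A woken slot executes a sequential routine with $O(1)$ registers. The registers and the program counter form the argument $Q$ of $\cc{run}$. An instruction replaces $\cc{run}(Q)$ in one of three ways:
\begin{itemize}
\item by the next $\cc{run}$ constraint, possibly together with one $\cc{post}$ or $\cc{unpost}$;
\item by $\cc{wait}(k,\cc{Lo},\cc{Hi},Q_0,Q_1)\wedge\cc{ask}$, which \emph{tests} whether pattern $k$ is visible with a value in the given interval, and continues with $Q_1$ if so and with $Q_0$ if not;
\item by the constraints with which the routine ends.
\end{itemize}
By binary search, $O(w)$ tests find the least or the greatest visible value of a pattern in an interval. Such searches do not add to the justification of the routine.

\begin{lemma}[Ownership]\label{own}
In an ordered run, suppose that a wake rule is applied to a slot with justification $\{g\}$. Then no other slot is woken before its routine ends. The tests of the routine are answered correctly, after exhaustive application of post, unpost and cancel. All constraints added by its instructions have justification $\{g\}$.
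\end{lemma}
\begin{proof}
When the wake rule is applied, no earlier rule is applicable. So no $\cc{run}$, $\cc{wait}$, $\cc{ask}$ or $\cc{seal}$ is visible. Bells have empty justification, so the first $\cc{run}$ has justification $\{g\}$. Until the routine ends, one $\cc{run}$ or $\cc{wait}$ is visible, and a rule before the wake rules is applicable.

A test creates the only visible $\cc{ask}$. If the pattern is present, probe removes the $\cc{ask}$ and the rule yes follows. Otherwise the rule no is applied. The heads of yes and no have justification $\{g\}$. The justification of the inspected constraints enters only the $\cc{rem}$ constraint of the $\cc{ask}$.\qed
\end{proof}

By induction, a slot of host $g$ is always represented by one constraint with justification $\{g\}$, which is removed only by a step with justification $\{g\}$. Its moves also have justification $\{g\}$, and below a slot unposts only its own moves. Hence a retraction destroys the three slots of the retracted host and their pages, and it leaves all other slots and pages as they are. Besides these effects, it can restore only $\cc{have}$, $\cc{need}$, $\cc{tree}$, $\cc{ask}$, $\cc{seal}$ and $\cc{bell}$ constraints.

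By Lemma~\ref{standing}, equation (\ref{bal}) remains valid after retractions. So the tests on $\cc{have}$ and $\cc{need}$ see exactly the facts of positive and of negative balance.

\subsection{The Routines}

\myparagraph{Inspecting the ledger}
Find the constraint $\cc{have}(\cc{st}(\tau,s))$ with least $\tau$. If $s$ is non-ready, report \emph{incomplete}. If $s$ is ready, determine an update $u$ by the first case that applies, and report \emph{incomplete}:
\begin{enumerate}
\item Some $\cc{need}(\cc{st}(\tau',s'))$ is visible. Take the least $\tau'$. Among the updates recorded in $s'$, let $u$ be the one whose number follows the count in $s$.
\item Some $\cc{need}(\cc{item}(x))$ is visible. Let $u=-x$.
\item Some $\cc{have}(\cc{item}(x))$ is visible. Let $u=+x$.
\end{enumerate}
If $s$ is ready and no case applies, report \emph{complete}.

\myparagraph{Posting a page}
Starting from $s$, and from $u$ if $s$ is ready, compute and post the moves with times $\theta=\tau+1,\dots,\tau+T$. For an inner move with address $a$, obtain its last two components by searching for $\cc{have}(\cc{mem}(a,\tau',v))$ with $\tau'<\theta$. An inspection takes $O(w)$ steps, and posting a page takes $O(Tw)$ steps, not counting cancel.

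\begin{lemma}[Next Page]\label{next}
Let $R$ be the first pages of an execution on a legal sequence. Suppose the visible moves are those of $R$, except for at most three missing pages, none of which is the last page of $R$. Then inspection correctly reports whether the ledger is complete.

Suppose the ledger is incomplete. If a page is missing, posting restores the first missing page. If none is missing and $R$ has fewer than $3N$ pages, posting extends $R$ by one page. An update begun on that page is legal and reduces the symmetric difference between $X$ and the set to which $R$ leads.
\end{lemma}
\begin{proof}
The first $\cc{st}$ fact with positive balance is the state before the first missing page, or the last state of $R$ if no page is missing.

If a page is missing, the first $\cc{st}$ fact with negative balance is the state $s'$ before the next visible page. The ledger is then incomplete, as reported. At most three updates begin between $s$ and $s'$. So if $s$ is ready, case~1 finds the update with which $R$ continues.

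If no page is missing, only $\cc{item}$ facts can have negative balance. If $s$ is non-ready, the ledger is incomplete. Otherwise let $Y$ be the set to which $R$ leads. The balance of $\cc{item}(x)$ is $1$ on $X\setminus Y$, it is $-1$ on $Y\setminus X$, and it is $0$ elsewhere. This gives the claims about completeness and about the new update. The capacity is respected because deletions are preferred.

It remains to check the reads. When the inner move at time $\theta$ is computed, all earlier moves are visible. Consider the facts for its address that are initial or given before $\theta$. All but the latest have been taken by earlier moves. In the execution, the latest is taken only by the move at time $\theta$, which is not yet visible. So exactly this fact has positive balance, and the search finds it.\qed
\end{proof}

\myparagraph{Choosing a label}
If no label is ringing, choose a label of rank $0$ whose bell is visible. Otherwise let $h$ be the greatest ringing rank. If only one ringing label has rank $h$, choose it. If several do, choose a label of rank $h+1$ whose bell is visible. This takes $O(w)$ steps. \emph{Every ringing label other than the chosen one has smaller rank.}

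\medskip
The three routines are as follows.
\begin{description}
\item[$\cc{work}(\ell)$:] If a $\cc{closed}$ constraint is visible, end with $\cc{done}(0)$. Otherwise inspect the ledger. If it is incomplete, post a page and let $p$ be its number, else let $p=0$. Inspect again. If the ledger is now complete, \emph{close} the round: choose a label $\ell^*$ and end with $\cc{closed}(\ell^*,p)\wedge\cc{seal}(\ell^*,0)$. If it is not, end with $\cc{sleep}(\ell,p)$, or with $\cc{done}(p)$ in case $\ell=\cc{none}$.
\item[$\cc{release}(p)$:] If a $\cc{closed}$ constraint is visible, end with $\cc{done}(p)$. Otherwise unpost the $T$ times of page $p$ and end with $\cc{idle}$.
\item[$\cc{retire}(p)$:] Find the label $\ell^*$ of the $\cc{closed}$ constraint and end with $\cc{sleep}(\ell^*,p)$.
\end{description}

\subsection{Correctness of a Round}

\begin{lemma}[Blocks]\label{blocks}
In an ordered run with at most $2^w$ updates, every round terminates and no alarm occurs. In every final state there are a partition of $X$ into nonempty \emph{blocks} $B_1,\dots,B_n$, distinct labels $\ell_1,\dots,\ell_n$ and a legal sequence $\sigma_1\cdots\sigma_n$ with the following properties.
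\begin{enumerate}
\item All slots of $B_i$ sleep with label $\ell_i$. The bell of $\ell_i$ has been removed by a step with justification $B_1\cup\dots\cup B_i$. All other bells are visible.
\item The segment $\sigma_i$ is self-contained, and $\sigma_1\cdots\sigma_i$ leads to $B_1\cup\dots\cup B_i$.
\item The visible moves are those of the execution on $\sigma_1\cdots\sigma_n$. Each page of $\sigma_i$ is held by exactly one slot, which belongs to $B_i$.
\item The sum $\sum_i2^{\mathrm{rank}(\ell_i)}$ is at most the number of updates so far.
\end{enumerate}
\end{lemma}
\begin{proof}
After initialization the ledger is complete, and the properties hold with $n=0$. Consider a round. If it inserts $x$, let $j=n+1$ and $B=\{x\}$. If it retracts $x\in B_j$, let $B=(B_j\cup\dots\cup B_n)\setminus\{x\}$. In that case exactly the bells of $\ell_j,\dots,\ell_n$ are revived, by property~1. In both cases the blocks before $B_j$ stay asleep.

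At the start of the round no $\cc{wait}$ or $\cc{closed}$ is visible. So all restored $\cc{ask}$ and $\cc{seal}$ constraints are swept away before a slot is woken.

If $B$ is empty, then $j=n$ and exactly the pages of $\sigma_n$ have vanished. The ledger is complete, no label is ringing, and the properties hold for the first $n-1$ blocks. From now on let $k=|B|\ge1$. We show that $B$ becomes block $j$.

Let $R$ be the execution on $\sigma_1\cdots\sigma_n$, cut after its last visible page. Its \emph{tail} is the part after $\sigma_1\cdots\sigma_{j-1}$. At most three pages of $R$ are missing, and they lie in the tail. The visible pages of the tail are exactly those held by slots of $B$.

The tail is self-contained. It stays so when $R$ is extended, since Lemma~\ref{next} appends only deletions of elements outside $X$. Moreover, $R$ is extended only when all its pages are held and a further slot is free. So $R$ never has more than $3N$ pages, and Lemma~\ref{next} and (P) apply throughout. The round has up to three phases.

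\emph{Repair.} The rule wake1 wakes free sleepers of $B$ one after another. Each of them closes the round, possibly after posting a page, or else posts a page and sleeps again under its old label.

\emph{Rebuild.} This phase takes place if there is no free sleeper of $B$ left and the round is not closed. The rule wake2 then releases every sleeper of $B$. Now all $3k$ slots of $B$ are idle, and we discard the tail of $R$. An insertion round begins at this point, with $k=1$. By Lemma~\ref{next} and (P), the next $k$ applications of wake3 post the insertions of the $k$ elements of $B$, one page each. The last of them closes the round. Idle slots remain until then, so wake4 is not applied earlier.

\emph{Sealing.} We first check that the label $\ell^*$ exists. The ringing labels are among $\ell_j,\dots,\ell_n$. If two of them have rank $h$, then $2^{h+1}\le2^w$ by property~4. Only $j-1<N$ bells are removed, so every rank has a visible bell. In all cases $2^{\mathrm{rank}(\ell^*)}\le1+\sum_{i\ge j}2^{\mathrm{rank}(\ell_i)}$, which preserves property~4.

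By Lemma~\ref{standing}, the justifications of the visible $\cc{tree}$ constraints partition $X$, and that of $\cc{tree}(H)$ has $2^H$ elements. Since merge is not applicable, their arguments are distinct, and they are below $w$. Hence gather and skip take the $\cc{seal}$ past every tree. Then hide removes $\cc{bell}(\ell^*)$ by a step with justification exactly $X$.

The sleepers with label $\ell^*$ now stay asleep. All other sleepers of $B$ and all idle slots are woken, see $\cc{closed}$, and become $\cc{done}$ without changing the ledger. The rules wake4 and finish put them and the closing slot to sleep with label $\ell^*$.

Up to this moment some rule before the alarms was always applicable. Now the ledger is complete and no label is ringing, so the state is final. The properties hold with $B$, $\ell^*$ and the updates of the tail as block, label and segment number $j$.\qed
\end{proof}

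\subsection{Cost of Logical Retraction}

\begin{lemma}[Pages]\label{pages}
In $m\le 2^w$ rounds, the sizes $k$ of all rebuilds sum to at most $24m$, and $O(m)$ pages are posted or released.
\end{lemma}
\begin{proof}
Consider a retraction round. Let $Y$ be the set to which the updates begun in $R$ lead. Cutting $R$ drops at most three updates, and $X$ has changed by one element. So $X$ and $Y$ differ in at most four elements. By Lemma~\ref{next}, each appended update reduces this difference. Hence the repair phase appends at most four updates. Rebuilds append only insertions. In total, at most $4m$ deletions are ever appended.

Suppose the round reaches a rebuild, and the tail at that moment has begun $i$ insertions and $d$ deletions. Then $i-d\le k+4$. All $3k$ slots of $B$ hold distinct pages of the tail, which is self-contained. By (P),
\[
3k\ \le\ 2(i+d)\ \le\ 2k+4d+8,\qquad\text{so}\qquad k\le4d+8 .
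\]
The last inequality also holds in insertion rounds, with $d=0$. The rebuild discards its $d$ deletions, so each appended deletion is counted at most once. Thus $\sum k\le16m+8m$.

At most $3\sum k$ pages are released. Every other posted page is held by its slot until the host is retracted or the run ends. There are at most $3m$ such pages.\qed
\end{proof}

\begin{lemma}[Transitions]\label{cost}
An ordered run with $m\le2^w$ updates has at most $O(S+Nw+mw(T+w))$ transitions.
\end{lemma}
\begin{proof}
Initialization takes $O(S+Nw)$ steps, and the input rule at most $m$.

\emph{Routines.} Call a slot \emph{active} in a round if it is woken in the repair phase or takes part in a rebuild. In the repair phase, every woken slot except possibly the closing one posts a page. So by Lemma~\ref{pages} there are $O(m)$ pairs of a round and a slot active in it.

A slot that is woken without being active had a ringing label other than $\ell^*$ when $\ell^*$ was chosen. Its rank therefore increases. Every slot is active in its first round, and after each active round its rank can increase at most $w$ times before it is active again. A slot is woken at most four times per round. So $O(mw)$ routines are executed. Each takes $O(w)$ steps apart from posting or releasing a page. The pages take $O(mTw)$ steps in total.

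\emph{Trees and seals.} The rules gather, skip, hide and finish take $O(w)$ steps per round. A retraction undoes fewer than $w$ merges, and at most $m$ merges are standing at the end. So there are $O(mw)$ merges.

\emph{Cancel and sweep.} These rules remove all their heads. We charge each application to one head. If the application is undone, by the retraction of $f$ say, we choose a head whose justification contains $f$. That head is killed before the next step. Otherwise we choose any head, and it is never visible again. So no occurrence is charged twice. Hence these applications are at most as many as the $\cc{have}$, $\cc{need}$, $\cc{ask}$ and $\cc{seal}$ constraints ever created. All of those are created by steps that we have already counted.

Lemma~\ref{standing} bounds the kill and revive transitions.\qed
\end{proof}

The age of a constraint never exceeds the number of steps so far. We choose $D=2^{O(w)}$ larger than the bound of Lemma~\ref{cost} for $m=2^w$. Then no age guard fails in these runs, and the analysis holds for the program with the guards.

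\section{Completeness of Logical Retraction}

\begin{theorem}[Completeness]\label{main}
Let $F$ have an $(S,T)$-algorithm. Then there is a ground CHR program without propagation rules that is robust for $F$, has matching time $O(w)$, and has cost
\[
\bigl(\,O(S+Nw),\ O(w(T+w))\,\bigr).
\]
Its rules do not depend on the values of $N$, $w$, $S$ and $T$, which are supplied by $\cc{init}$.
\end{theorem}
\begin{proof}
Take the program of Sections 4 and 5. Its control rules have the three properties required by Theorem~\ref{robust}, so it is robust. Lemma~\ref{cost} gives the cost, and the enlargement of $S$ and $T$ in Section 4.1 is absorbed by the bound.

For matching, keep the visible constraints of each symbol in a balanced search tree. Keep further trees for the open facts in $\cc{have}$ constraints, for the facts with both a $\cc{have}$ and a $\cc{need}$, and for the repeated arguments of $\cc{tree}$. Keep two more for the ringing labels with a free sleeper and with a sleeper that holds a page. A change to the visible store causes $O(1)$ tree operations.

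When a rule is to be selected, at most one constraint of each of the symbols $\cc{run}$, $\cc{wait}$, $\cc{closed}$, $\cc{post}$ and $\cc{unpost}$ is visible. There is at most one $\cc{seal}$ if $\cc{closed}$ is visible, and there is no $\cc{real}(\cc{st}(\tau,s))$. Initialization is driven by a single program counter. So each rule is decided by $O(1)$ searches, each of which takes time $O(w)$.\qed
\end{proof}

By Lemma~\ref{interp}, the running time on a RAM exceeds the number of transitions by a factor $O(w)$. Below, $\tilde O$ hides factors polylogarithmic in $N$.

\begin{corollary}[Characterization]\label{char}
Let $w=\Theta(\log N)$ with $2^w\ge16N$, and let $T\le N^{O(1)}$. For ground programs without propagation rules, the following are equivalent.
\begin{enumerate}
\item $F$ has an $(\tilde O(NT),\tilde O(T))$-algorithm.
\item Some program with cost $(\tilde O(NT),\tilde O(T))$ and matching time $\tilde O(1)$ answers $F(X)$ in all final states of its ordered runs.
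\item Some program with these bounds is robust for $F$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{main} leads from 1 to 3, and Lemma~\ref{standing} from 3 to 2. Theorem~\ref{necessity} leads from 2 to 1, once $T$ is increased by a polylogarithmic factor.\qed
\end{proof}

So within this model, requiring correctness under every schedule costs at most a polylogarithmic factor in update time.

\subsection{Examples}

We take $w=\Theta(\log N)$. The bounds are amortized over ordered runs and come on top of the cost of initialization.

\myparagraph{Dynamic Minimum}
A balanced search tree has $S=O(N)$ and worst-case time $T=O(\log N)$. Theorem~\ref{main} gives $O(\log^2N)$ transitions per update.

To see the program at work, insert $a$, $b$ and $c$. This creates three blocks, holding pages 1, 2 and 3. Now retract $a$. Page 1 vanishes and three bells return. A free slot of $b$ or $c$ reads the update $+a$ from $\cc{need}(\cc{st}(T,s'))$ and posts page 1 again. This leaves $\cc{need}(\cc{item}(a))$. A second free slot therefore posts the deletion $-a$ as page 4 and closes the round. Pages 2 and 3 were never touched, although they were computed from page 1.

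\myparagraph{Dynamic Convex Hull}
The convex hull of a planar point set can be maintained in worst-case time $O(\log^2N)$ \cite{OvL81}. So logical retraction can maintain its number of vertices with $O(\log^3N)$ transitions per update.

\myparagraph{Dynamic Spanning Forest}
A minimum spanning forest of a graph on $N$ vertices can be maintained deterministically in worst-case time $N^{o(1)}$ \cite{CGLNPS20}. For graphs with at most $N$ edges, logical retraction can thus maintain its weight, and the number of connected components, with $N^{o(1)}$ transitions per edge update.

\section{Related Work}

Dependency-directed retraction comes from truth maintenance \cite{Doy79}. Wolf, Gruenhagen and Geske \cite{WGG00} brought it to CHR. We use Fr\"uhwirth's formulation \cite{Fru17}. His later papers \cite{Fru17b,Fru20} improve the implementation and analyse its overhead for a given program. They do not address which update times can be reached by choosing the program. To our knowledge, no general upper bound or characterization of this kind was known.

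Theorem~\ref{main} is a dynamic counterpart of the completeness theorem of Sneyers, Schrijvers and Demoen \cite{SSD09}. Rule priorities for CHR are due to De Koninck, Schrijvers and Demoen \cite{DSD07}. It is known that priorities can test for the absence of constraints \cite{GMM13}. We use such tests to read data without inheriting its justification. Robustness is closely related to confluence modulo equivalence \cite{CK17}.

Several other ingredients are classical. The ledger combines the time-stamped memory checking of Blum et al.\ \cite{BEGKN94} with the idea that the state equation characterizes reachability in acyclic Petri nets \cite{Mur89}. The choice of labels is union by rank \cite{TvL84}, and the rebuild phase follows the rebuilding techniques of Overmars \cite{Ove83}. The new difficulty is that the process that repairs the data structure is itself subject to retraction.

Self-adjusting computation also derives dynamic algorithms from static ones, and it matches hand-written bounds for particular problems such as dynamic trees \cite{ABHVW04}. Peng and Rubinstein \cite{PR23} use rollback to make worst-case incremental algorithms fully dynamic when the order of deletions is known. Wang et al.\ \cite{WZTD27} synthesize deletion code for folds. These works aim to produce new dynamic algorithms. We start from an existing one and show that a fixed retraction mechanism can reproduce its efficiency.

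\section{Conclusions}

Undoing every consequence of a deleted input looks wasteful, but with rule priorities it need not be. Every deterministic algorithm with a worst-case or locally amortized update bound is matched, up to factors polynomial in the word length, by a static program that is correct under every schedule. For ground programs without propagation rules, with efficient matching and with the initialization bound of Corollary~\ref{char}, local amortization is also necessary.

Several questions remain. Our bound is amortized even for worst-case algorithms, since one retraction can revive many bells. It uses a permanent initialization constraint, and we do not know whether this can be avoided. It is proved for the priority semantics, and the RAM bound needs justifications stored as a graph. We make no claim about efficiency under the refined semantics or with the explicit lists of the prototype in \cite{Fru17}. Finally, it is open which problems admit programs whose retraction is fast under every schedule.

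\end{document}
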